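# There Are at Most Finitely Many Nontrivial Perfect Doubly Constant Weight Codes

Claude

*Autonomous unpublished manuscript*

## Abstract

A code is perfect if the spheres of a given radius around its codewords partition the space. Delsarte's conjecture, that the Johnson scheme has no nontrivial perfect codes, was recently proved by Etzion, Zhang and Zhong. Silberstein asked whether there are nontrivial perfect doubly constant weight codes, that is, perfect codes in the product of two Johnson graphs.

In this work we answer this question up to finitely many cases. We prove that the length of a nontrivial perfect doubly constant weight code is bounded by an effectively computable absolute constant, whatever its radius and weights. We also prove that no such code, of any length, has radius $300$ or more.

The proof for the Johnson scheme uses embedded Steiner systems and the factorization of the Lloyd polynomial, and neither is available in the product. We replace the first by a parity theorem: for every radius, the spheres of a sufficiently long nontrivial perfect code have even size. We replace the second by a bound on chains of zeros of the two-variable Lloyd polynomial.

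## List of symbols

| Symbol | Meaning |
|---|---|
| $n_i,\ w_i$ | length and weight of part $i$, for $i=1,2$ |
| $b_i,\ c_i$ | $n_i-w_i$ and $n_i-2w_i$ |
| $n,\ W$ | $n_1+n_2$ and $w_1+w_2$ |
| $e,\ \Phi$ | radius, and size of a sphere of radius $e$ |
| $L(u,v),\ Z$ | Lloyd polynomial, and its set of zeros |
| $\log$ | natural logarithm |

# 1 Introduction

Perfect codes meet the sphere packing bound with equality, and deciding where they exist is one of the oldest problems of coding theory. Their parameters in the Hamming metric over finite fields were determined in the 1970's. The problem for the Johnson metric was posed by Delsarte [3] in 1973 and solved in 2026 [7].

Doubly constant weight codes have a prescribed weight on each of two sets of coordinates. They are a standard tool for bounding the sizes of constant weight codes [1]. Silberstein [11] asked whether they can be perfect, apart from three trivial families. Our main result is the following.

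**Theorem 1.**

1. There is no nontrivial perfect doubly constant weight code of radius $e\ge300$.
2. There is an effectively computable absolute constant $n_0$ such that every nontrivial perfect doubly constant weight code, of any radius, has length at most $n_0$.

We do not compute $n_0$, and we do not exclude sporadic codes with $e<300$ and $n\le n_0$.

## 1.1 Definitions

Let $\Omega_1,\Omega_2$ be disjoint sets, called *parts*, of sizes $n_1,n_2$, and let $0<w_i<n_i$. A *word* is a set $x=x_1\cup x_2$ with $x_i\subset\Omega_i$ and $|x_i|=w_i$. The distance between two words is $\operatorname{dist}(x,z)=|x\setminus z|$. This is the distance in the Cartesian product of the Johnson graphs $J(n_1,w_1)$ and $J(n_2,w_2)$.

A *doubly constant weight code* is a set $C$ of words. It is *$e$-perfect* if every word is within distance $e$ of exactly one codeword, which is said to *cover* it. Distinct codewords are then at distance at least $2e+1$. The words covered by a codeword form its *sphere*, of size
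$$\Phi=\sum_{r+s\le e}\binom{w_1}{r}\binom{b_1}{r}\binom{w_2}{s}\binom{b_2}{s}.$$

The *trivial* perfect codes are:

1. the whole space, with $e=0$;
2. a single word;
3. two complementary words, when $n_1=2w_1$, $n_2=2w_2$ and $W=2e+1$.

Complementing one part and exchanging the parts are isometries. Hence we assume throughout that
$$c_1\ge0,\qquad c_2\ge 0,\qquad w_1\le w_2 .$$
From now on $C$ is a nontrivial $e$-perfect code, so $e\ge1$ and $W\ge2e+1$.

## 1.2 Perfect codes in the Johnson metric (survey of known results)

Roos [10] bounded the length of a perfect code in $J(n,w)$ in terms of its weight. Etzion [5] showed that an $e$-perfect code contains Steiner systems $S(e+1,2e+1,w)$ and $S(e+1,2e+1,n-w)$. Etzion and Schwartz [6] showed that the code is a design of large strength, so that the size of a sphere divides many binomial coefficients. For $e=1$, Gordon [8] deduced that this size is squarefree and that each of its prime divisors has a power close to $n-w$. He also studied the sum of the reciprocals of the exponents. Etzion, Zhang and Zhong extended these ideas to all radii and combined them with linear forms in logarithms.

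**Theorem 2** [7, 14]**.** There are no nontrivial perfect codes in $J(n,w)$.

This settles the degenerate case $w_i\in\{0,n_i\}$, which our definition excludes. We do not use it otherwise.

For doubly constant weight codes, Silberstein [11] proved an analogue of Roos' bound (Lemma 5 below). She also found that the parameters
$$w_1=w_2=2k,\qquad n_1=4k+1,\qquad n_2=4k+2,\qquad e=1\tag{1}$$
satisfy the sphere packing condition for all $k$. She excluded $k\le3$ by tables and left the other values open. We know of no later published result on the question.

Section 4 follows the arithmetic strategy of [7, 8, 14]. That strategy has two inputs which do not carry over to the product.

The first is a small prime divisor of the size of a sphere. In $J(n,w)$ it comes from the Steiner systems. In the product, a word at distance $e+1$ from a codeword $x$ may be covered by a codeword which differs from $x$ in both parts. The blocks in each part then have varying sizes, and no Steiner system results. Our main new step, Theorem 13, shows that the prime $2$ nevertheless divides $\Phi$, for every radius, once $W$ is large in terms of $e$.

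The second is that at most $e$ prime divisors are large. In $J(n,w)$ this follows from the factorization of the Lloyd polynomial. In the product this polynomial has two variables, and we use Lemma 9 instead.

## 1.3 Results from number theory

We use the theorems of Lucas and Kummer on binomial coefficients. The *digits* of a nonnegative integer are the powers of two in its binary expansion. Two integers are *disjoint* if they have no common digit. Thus $\binom ak$ is odd if and only if every digit of $k$ is a digit of $a$, and $\binom{a+k}k$ is odd if and only if $a$ and $k$ are disjoint.

**Theorem 3** (Laurent [9, Corollary 2])**.** Let $p$ be an odd prime and let $a,\alpha$ be positive integers. Then
$$\log|\alpha\log p-a\log2|\ge-25.2\,\max\Big\{\log\Big(\alpha+\frac a{\log p}\Big)+0.38,\ 10\Big\}^2\log p .$$

**Theorem 4** (Baker [2])**.** Let $\alpha\ge2$, and let $f$ be an integer polynomial with at least three simple zeros. The integer solutions of $X^\alpha=f(Y)$ are bounded effectively in terms of $\alpha$ and $f$.

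## 1.4 Organization of this work

In Section 2 we bound the parameters of a perfect code and study the zeros of its Lloyd polynomial. In Section 3 we prove the parity theorem, which also excludes the whole family (1). In Section 4 we examine the prime divisors of $\Phi$ and prove Theorem 1. One computation is postponed to Appendix A.

# 2 Necessary conditions for existence of an $e$-perfect code

## 2.1 Bounds on the length

In this section we bound $n$ from above and from below. The upper bound is [11, Theorem 60], and we include a short proof.

**Lemma 5.** For $i=1,2$ we have $c_i\le\frac{W-1}e-2$. In particular, $n\le 2W(e+1)/e\le4W$.

*Proof.* The argument is the same for both parts, so let $i=1$. Write $e=r+s$ with $0\le r<w_1$ and $0\le s\le w_2$. A word at distances $r$ and $s$ from a codeword in the two parts can leave its sphere by one step in the first part. Hence there is a set $Y$, with $w_1-1$ points in $\Omega_1$ and $w_2$ points in $\Omega_2$, such that the $b_1+1$ words containing $Y$ do not all lie in one sphere.

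A codeword $z$ which covers some of these words has $|Y\setminus z|=e$, and it covers exactly $|(Y\setminus z)\cap\Omega_1|+1$ of them. If $Y\setminus z$ and $Y\setminus z'$ intersect for two such codewords, then $\operatorname{dist}(z,z')\le(e+1)+(e-1)$, which is impossible. So these sets are disjoint, there are at most $(W-1)/e$ of them, and
$$b_1+1\le(w_1-1)+\frac{W-1}e .\qquad\square$$

The next proof adapts the argument of Tits [13] for Steiner systems.

**Lemma 6.** $W>\frac34e^2$.

*Proof.* Fix a codeword $x$, and let $\Delta(z)$ be the symmetric difference of $x$ and $z$. A *swap* is a set of two points of the same part, exactly one of which is in $x$. The sets $\Delta(z)$ with $\operatorname{dist}(x,z)=r$ are exactly the unions of $r$ disjoint swaps.

Call $\Delta(z)$ a *block* if $z$ is a codeword at distance $2e+1$ from $x$. Since $C$ is perfect, every union of $e+1$ disjoint swaps lies in exactly one block. Blocks have $4e+2$ points, and two blocks share at most $2e+1$ points.

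Take a block. It is not all of $\Omega_1\cup\Omega_2$, since otherwise $C$ would be a trivial code of the third kind. So it misses a point $a$, say in $\Omega_i$. Split the block into swaps and choose $e+1$ of them, omitting a swap in $\Omega_i$ if there is one. Fewer than $w_i$ chosen swaps lie in $\Omega_i$, so we can add a disjoint swap containing $a$. We obtain a union $T$ of $e+2$ disjoint swaps which lies in no block.

Deleting each of these swaps in turn from $T$ determines $e+2$ distinct blocks. Each has at least $2e-1$ points outside $T$. Any two share at least $2e$ points of $T$, and hence at most one point outside $T$. Therefore
$$n\ge2(e+2)+(e+2)(2e-1)-\binom{e+2}2=\frac{(e+2)(3e+1)}2 .$$
Now apply Lemma 5. $\square$

## 2.2 The Lloyd polynomial

We first consider one part, and omit the index $i$. We identify a function on subsets with a formal sum of subsets. Let $U^{(k)}$ map a set to the sum of its supersets with $k$ more points, and let $D^{(k)}$ map it to the sum of its subsets with $k$ fewer points. On $w$-subsets define
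$$K_k=U^{(k)}D^{(k)} .$$
The entry of $K_k$ for two sets at distance $r$ is $\binom{w-r}{k-r}$. So the $K_k$ are commuting symmetric integer matrices, and the distance matrices $A_r$ satisfy
$$\sum_rA_r\zeta^r=\sum_kK_k\,\zeta^k(1-\zeta)^{w-k}.\tag{2}$$

For $l,d\ge0$ and a set $y$ of size $w-d+l$, put $[l,d]_y=U^{(d)}D^{(l)}y$. This is the function
$$[l,d]_y(z)=\binom{|z\cap y|}{w-d}\tag{3}$$
on $w$-subsets $z$. It vanishes unless $|z\setminus y|\le d$. The following proposition is proved in Appendix A.

**Proposition 7.**
$$K_k\,[l,d]_y=\sum_{j=0}^k\binom{d+j}k\binom{d+c+k}{k-j}\binom{l+j}j\,[l+j,d+j]_y .$$

The functions on $w$-subsets are the direct sum of the eigenspaces $E_0,\dots,E_w$ of the Johnson scheme [3]. We number them so that $E_u$ is the image under $U^{(u)}$ of the kernel of $D^{(1)}$ on $(w-u)$-subsets. Thus $E_w$ consists of the constants. By Proposition 7 with $l=0$ and $d=u$, the eigenvalue of $K_k$ on $E_u$ is
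$$\kappa_k(u)=\binom uk\binom{u+c+k}k .$$
Since $U^{(k)}$ is the transpose of $D^{(k)}$, it follows that $D^{(k)}E_u=0$ for $k>u$. Put
$$F_u(\zeta)=\sum_k\kappa_k(u)\zeta^k(1-\zeta)^{u-k}=(1-\zeta)^uP_u^{(0,c)}\Big(\frac{1+\zeta}{1-\zeta}\Big),\tag{4}$$
where $P_u^{(0,c)}$ is the Jacobi polynomial [12].

Now we return to two parts. A prime, as in $\kappa'$, $E'$ and $F'$, refers to the second part. Let $B$ be the $0$–$1$ matrix which records whether two words are within distance $e$. By (2),
$$B=\sum_{k=k_1+k_2\le e}(-1)^{e-k}\binom{W-1-k}{e-k}K_{k_1}\otimes K_{k_2}.\tag{5}$$
Its eigenvalue on $E_u\otimes E'_v$ is the *Lloyd polynomial*
$$L(u,v)=[\zeta^e]\ (1-\zeta)^{W-1-u-v}F_u(\zeta)F'_v(\zeta).\tag{6}$$
In particular, $L(w_1,w_2)=\Phi$. For $e=1$ we have
$$L(u,v)=u(u+c_1+1)+v(v+c_2+1)-(W-1).\tag{7}$$

Let $Z$ be the set of integer pairs $(u,v)$ with $0\le u\le w_1$, $0\le v\le w_2$ and $L(u,v)=0$. Let $\chi$ be the characteristic function of $C$. The code is perfect, so $B\chi=\mathbf 1$, and hence
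$$\chi-\frac1\Phi\mathbf 1\in\bigoplus_{(u,v)\in Z}E_u\otimes E'_v .\tag{8}$$
Since $\chi$ is not constant, $Z$ is not empty.

## 2.3 Zeros of the Lloyd polynomial

**Lemma 8.** If $(u,v)\in Z$, then $u(u+c_1+1)<4eW$ and $v(v+c_2+1)<4eW$.

*Proof.* The two inequalities have the same proof. Suppose that $v(v+c_2+1)\ge4eW$. Put $m=W-1\ge v$ and
$$\sum_r\eta_r\zeta^r=(1-\zeta)^{m-v}F'_v(\zeta).$$
By (2), $\eta_r$ is the eigenvalue of the $r$-th distance matrix of $J(2m+c_2,m)$ on its eigenspace numbered $v$. The intersection numbers of this graph give
$$(r+1)^2\eta_{r+1}=\big(\theta-r(2m+c_2-2r)\big)\eta_r-(m-r+1)(m+c_2-r+1)\eta_{r-1},$$
where $\theta=v(v+c_2+1)-m$, $\eta_0=1$ and $\eta_{-1}=0$.

Let $A=m+c_2/2$. By Lemma 5, $\theta>(4e-1)W>(4e-3)A$. We claim that $(r+1)\eta_{r+1}\ge A\eta_r>0$ for $0\le r<e$. Indeed, if $\eta_r>0$ and $0\le A\eta_{r-1}\le r\eta_r$, then
$$(r+1)^2\eta_{r+1}\ge(\theta-3rA)\eta_r\ge(r+1)A\eta_r .$$
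So $\eta_0,\dots,\eta_e$ are positive. By (4) and (6),
$$L(u,v)=\sum_k\kappa_k(u)\,[\zeta^{e-k}]\,(1-\zeta)^{-k}\sum_r\eta_r\zeta^r\ \ge\ \eta_e>0,$$
a contradiction. $\square$

We order the pairs $(u,v)$ coordinatewise.

**Lemma 9.** Every chain in $Z$ has at most $e$ elements.

*Proof.* Put $m=W-1\ge2e$. For $u+v\le m$, and in particular for $(u,v)\in Z$, write
$$(1-\zeta)^{m-u-v}F_u(\zeta)F'_v(\zeta)=\prod_{k=1}^m(1+\rho_k\zeta),\qquad\rho_1\le\dots\le\rho_m .$$
By (4), the $\rho_k$ are $m-u-v$ copies of $-1$ and the positive numbers $(1+\xi)/(1-\xi)$, where $\xi\in(-1,1)$ runs over the zeros of the two Jacobi polynomials. Zeros of consecutive Jacobi polynomials interlace [12, Theorem 3.3.2]. Hence, when $u$ or $v$ increases, no coordinate of $\rho$ decreases and some coordinate increases. Also $L(u,v)=\sigma_e(\rho)$, where $\sigma_e$ is the elementary symmetric polynomial of degree $e$.

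For any $\rho\in\mathbb R^m$, let $\tau_1(\rho)\le\dots\le\tau_e(\rho)$ be the zeros of the $(m-e)$-th derivative of $\prod_k(t-\rho_k)$. Then $\sigma_e(\rho)=0$ if and only if some $\tau_j(\rho)$ is $0$. Each $\tau_j$ is nondecreasing in each coordinate of $\rho$. Indeed, the zeros of the first derivative are the eigenvalues of the compression of $\operatorname{diag}(\rho)$ to $\mathbf 1^\perp$. They are monotone by the min–max principle, and we iterate.

Suppose that a chain has $e+1$ elements. Then two of them give distinct vectors $\rho\le\rho^*$ with $\tau_j(\rho)=\tau_j(\rho^*)=0$ for the same $j$. So $\sigma_e$ vanishes on the whole box between $\rho$ and $\rho^*$.

Choose $k$ with $\rho_k<\rho_k^*$. Varying this coordinate shows that the coefficients of $\zeta^{e-1}$ and $\zeta^e$ in
$$Q(\zeta)=\prod_{k'\ne k}(1+\rho_{k'}\zeta)$$
are both zero. So $0$ is a multiple zero of $Q^{(e-1)}$. But $Q$ has degree $m-1\ge e$ and only real zeros. By Rolle's theorem, a multiple zero of $Q^{(e-1)}$ is then a zero of $Q$. This contradicts $Q(0)=1$. $\square$

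# 3 The parity of the size of a sphere

In this section we prove that $\Phi$ is even when $W$ is large in terms of $e$. All functions and matrices are taken modulo $2$.

Since $B$ is symmetric and $B\chi=\mathbf 1$, every function $g$ on words satisfies
$$\langle Bg,\chi\rangle=\langle g,\mathbf 1\rangle .\tag{9}$$
We will construct functions $g$ for which $Bg$ is supported so close to one codeword that its support contains no other. The left side of (9) can then be computed. Moving $g$ by one step will change the left side and preserve the right side.

## 3.1 Profiles

Let $S$ be the smallest digit of $e$, and write
$$M=2S,\qquad e=Mh+S .$$
We assume in this section that $w_2\ge2e$.

Let $t_i$ be the sum of the digits of $w_i$ which are not digits of $b_i$. The eigenvalue of $K_k$ on the constants of part $i$ is
$$\binom{w_i}k\binom{b_i+k}k\equiv\binom{t_i}k\pmod 2.\tag{10}$$
We will use the identity
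$$\sum_{r=0}^k(-1)^r\binom tr\binom{a-r}{k-r}=\binom{a-t}k ,\tag{11}$$
which follows by expanding $(1+\zeta)^a\big(1-\frac{\zeta}{1+\zeta}\big)^t$. By (5), (10) and (11),
$$\Phi\equiv\binom{W-1-t_1-t_2}e\pmod2.\tag{12}$$

**Definition.** A *profile* of part $i$ is a pair $(l,d)$ of disjoint nonnegative integers such that
$$l+d<M,\qquad l-d\equiv c_i\pmod M,\qquad l\le b_i,\qquad d\le w_i .$$
Its *cost* is $l+d$. Profiles $(l_1,d_1)$ and $(l_2,d_2)$ of the two parts form an *odd pair* if $\binom{W-1-d_1-d_2}S$ is odd.

The algebra spanned by the $K_k$ in characteristic $2$ was determined by Doty, Erdmann and Henke [4], and profiles are closely related to their primitive idempotents. We prove directly the two facts that we need.

**Lemma 10.** In each part the following hold.

1. $K_r$ is the product of the matrices $K_k$ over the digits $k$ of $r$.
2. Let $(l,d)$ be a profile, and call $\nu$ *free* if $0\le\nu<M$ and $\nu$ is disjoint from $l+d$. For $r<M$ and free $\nu$, the function $K_r[l+\nu,d+\nu]_y$ equals $\binom dr[l+\nu,d+\nu]_y$ plus a sum of functions $[l+\nu',d+\nu']_y$ with free $\nu'>\nu$.

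*Proof.* For a $w$-subset $y$ we have $[r,r]_y=K_ry$. Let $k>r$ be a power of two, and apply Proposition 7 with $l=d=r$. An odd term requires that $r+j\ge k$ and that $r$ and $j$ are disjoint. This forces $j=k$, and that term is odd. So $K_kK_r=K_{k+r}$, which proves the first claim.

By the first claim and Lucas' theorem, it is enough to prove the second for $r=k$ a power of two. Put $l'=l+\nu$ and $d'=d+\nu$. Since $d'+c\equiv l'\pmod M$, the $j$-th coefficient in Proposition 7 is congruent to
$$\binom{d'+j}k\binom{l'+k}{k-j}\binom{l'+j}j .$$

- If $0<j<k$, then $j$ and $k-j$ have the same smallest digit. The second factor is even unless this is a digit of $l'$, and in that case the third factor is even.
- If $j=0$, the coefficient is odd exactly when $k$ is a digit of $d'$ and not of $l'$. This means that $k$ is a digit of $d$.
- If $j=k$, the coefficient is odd exactly when $k$ is a digit of neither $l'$ nor $d'$. In this case $\nu+k$ is free. $\square$

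## 3.2 The functions defined by an odd pair

Fix an odd pair $(l_1,d_1),(l_2,d_2)$ with costs $\lambda_1,\lambda_2$. Fix also a codeword $x$ and a number $\varepsilon\in\{0,1\}$. Choose sets $y_i\subset\Omega_i$ as follows:

- $y_1$ is obtained from $x_1$ by deleting $d_1$ points and adding $l_1$ points from outside $x_1$;
- $y_2$ is obtained from $x_2$ by deleting $d_2+Mh+\varepsilon$ points and adding $l_2+Mh+\varepsilon$ points from outside $x_2$.

This is possible since $M+Mh\le2e\le w_2\le b_2$. Put
$$f_{j_1,j_2}=[l_1+j_1,d_1+j_1]_{y_1}\otimes[l_2+j_2,d_2+j_2]_{y_2}.$$
By (3), every word $z$ in the support of $f_{j_1,j_2}$ satisfies
$$|z_1\setminus x_1|\le\lambda_1+j_1,\qquad|z_2\setminus x_2|\le\lambda_2+j_2+Mh+\varepsilon .\tag{13}$$

**Lemma 11.** There is a function $g$ with the following properties.

1. $\langle g,\mathbf 1\rangle$ does not depend on $\varepsilon$, $y_1$ or $y_2$. If it equals $1$, then $d_i\equiv t_i\pmod M$ for $i=1,2$.
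2. $(Bg)(x)=1-\varepsilon$.
3. If a word in the support of $Bg$ is at distance more than $2e$ from $x$, then it is in the support of some $f_{j_1,j_2}$ with $j_1+j_2\le Mh$.

*Proof.* In (5), write $k_i=Ma_i+r_i$ with $0\le r_i<M$. By Lemma 10,
$$B=\sum_{a_1+a_2\le h}(K_{Ma_1}\otimes K_{Ma_2})\,\Lambda_{a_1+a_2},$$
where each $\Lambda_a$ is a sum of matrices $K_{r_1}\otimes K_{r_2}$ with $r_1,r_2<M$, and
$$\Lambda_h=\sum_{r=r_1+r_2\le S}\binom{W-1-Mh-r}{S-r}K_{r_1}\otimes K_{r_2}.$$

Let $\mathcal F$ be the span of the functions $f_{\nu_1,\nu_2}$, where $\nu_i$ is free for $(l_i,d_i)$. There are at most $M^2$ of these functions. By Lemma 10, every $\Lambda_a$ preserves $\mathcal F$ and acts triangularly on this spanning set. By (11), all diagonal coefficients of $\Lambda_h$ are
$$\sum_{r=0}^S\binom{W-1-Mh-r}{S-r}\binom{d_1+d_2}r\equiv\binom{W-1-Mh-d_1-d_2}S\equiv1,$$
since the pair is odd. As $M^2$ is a power of two, $\Lambda_h^{M^2}$ is the identity on $\mathcal F$. Define
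$$g=\Lambda_h^{M^2-1}f_{0,0},\qquad\text{so that}\qquad g\in\mathcal F,\quad\Lambda_hg=f_{0,0}.$$

The number $\langle g,\mathbf 1\rangle$ is a fixed multiple of $\langle f_{0,0},\mathbf 1\rangle$, which depends only on the profiles. Let $k<M$ be a power of two. The matrix $K_k-\binom{d_i}kI$, acting in part $i$, is nilpotent on $\mathcal F$. By (10), it multiplies the inner product with $\mathbf 1$ by $\binom{t_i}k-\binom{d_i}k$. If $\langle g,\mathbf 1\rangle=1$, this factor must be $0$ for all such $k$. This proves the first property.

Next,
$$Bg=\sum_{a_1+a_2=h}(K_{Ma_1}\otimes K_{Ma_2})f_{0,0}+\sum_{a_1+a_2<h}(K_{Ma_1}\otimes K_{Ma_2})\Lambda_{a_1+a_2}\,g .$$
Expand both sums by Proposition 7. The terms $f_{j_1,j_2}$ of the first sum have $j_i\le Ma_i$, so $j_1+j_2\le Mh$. The terms of the second sum have
$$j_i\le(M-1-\lambda_i)+Ma_i,\qquad a_1+a_2\le h-1 .$$
By (13), their supports are within distance
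$$2(M-1)+M(h-1)+Mh+\varepsilon=2e-2+\varepsilon$$
of $x$. This proves the third property.

Finally, (3) shows that $f_{j_1,j_2}(x)=0$ unless $j_2\ge Mh+\varepsilon$. All terms of the second sum have $j_2<Mh$. In the first sum, the only term with $j_2\ge Mh$ is $f_{0,Mh}$. It comes from $(a_1,a_2)=(0,h)$, with the odd coefficient $\binom{d_2+Mh}{Mh}\binom{l_2+Mh}{Mh}$. Since $f_{0,Mh}(x)=1-\varepsilon$, the second property follows. $\square$

By (9), if the support of $Bg$ contains no codeword other than $x$, then
$$\langle g,\mathbf 1\rangle=1-\varepsilon .\tag{14}$$

**Lemma 12.** No odd pair has total cost less than $M$. At most one odd pair has total cost $M$.

*Proof.* Suppose that $\lambda_1+\lambda_2+\varepsilon\le M$. By (13) and Lemma 11, the support of $Bg$ is within distance $M+2Mh=2e$ of $x$. Hence (14) holds.

If the total cost is less than $M$, this applies to both values of $\varepsilon$, which contradicts the first property in Lemma 11. If the total cost is $M$, it applies to $\varepsilon=0$ and gives $d_i\equiv t_i\pmod M$. This determines $d_1,d_2$, and hence $l_1,l_2$. $\square$

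## 3.3 The parity theorem

**Theorem 13.** Let $C$ be a nontrivial $e$-perfect code, and let $M$ be the smallest power of two which does not divide $e$.

1. If $w_1\ge2e$, then $M$ divides $c_1$ and $c_2$, and $\Phi$ is even.
2. If $W\ge(256e)^{2e}$, then $M$ divides $c_2$, and $\Phi$ is even.

*Proof.* Under either assumption $w_2\ge2e\ge M$. Let $\gamma_i\in[0,S]$ be the distance from $c_i$ to the nearest multiple of $M$. With $\gamma=\gamma_i$, consider the following candidates for profiles of part $i$.

| $c_i$ modulo $M$ | short, of cost $\gamma$ | long, of cost $M-\gamma$ (only if $\gamma>0$) |
|---|---|---|
| $\gamma$, with $0\le\gamma\le S$ | $(\gamma,0)$ | $(S,S-\gamma)$ and $(0,M-\gamma)$ |
| $-\gamma$, with $0<\gamma<S$ | $(0,\gamma)$ | $(S-\gamma,S)$ and $(M-\gamma,0)$ |

A candidate is a profile if $l\le b_i$ and $d\le w_i$. This always holds in part 2. The values of $d$ in the two long candidates differ by $S$. Therefore, when both are profiles, exactly one of them forms an odd pair with any given profile of the other part.

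We first prove that $\gamma_2=0$.

*Case 1: all candidates of part 1 are profiles.* This holds, in particular, if $w_1\ge2e$.

If $\gamma_1\ne\gamma_2$, take the short profile in the part with the smaller $\gamma_i$ and a suitable long profile in the other part. We get an odd pair of cost $M-|\gamma_1-\gamma_2|$, contrary to Lemma 12. So $\gamma_1=\gamma_2=\gamma$.

If $0<\gamma<S$, there is an odd pair of type (short, long) and another of type (long, short). If $\gamma=S$, two of the four pairs of long profiles are odd. In both situations two odd pairs have cost $M$, contrary to Lemma 12. Hence $\gamma_1=\gamma_2=0$.

*Case 2: some candidate of part 1 is not a profile.* Then $w_1<M$, so we are under the assumption $W\ge(256e)^{2e}$.

Let $l_1$ be the remainder of $c_1$ modulo $M$. Since $l_1\le c_1\le b_1$, the pair $(l_1,0)$ is a profile. Moreover $\min\{w_1,l_1\}\le S$. Otherwise the second row of the table would apply, and its candidates would all have $d\le S<w_1$ and $l\le l_1\le b_1$.

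Suppose that $\gamma_2>0$. Then $(l_1,0)$ forms an odd pair with a long profile of part 2. Its cost may exceed $M$, so we will avoid the other codewords by a random choice of $y_2$.

Fix $\varepsilon,y_1,y_2$, and let $R$ be the union of the supports of the $f_{j_1,j_2}$ with $j_1+j_2\le Mh$. There are at most $e^2$ such functions. The support of each has at most
$$2^{|y_1|}\,n^{j_1}\,n^{\lambda_2+2j_2}\le16^e\,n^{2e-1}$$
words, since $|y_1|<2M\le4e$ and $\lambda_2<M$.

Every $z\in R$ has $|z_1\setminus x_1|\le e$. For $h\ge1$ this follows from $w_1<M\le e$. For $h=0$ it follows from (13) and $\min\{w_1,l_1\}\le S$. Hence, if $z\in R$ and $\operatorname{dist}(x,z)>2e$, then $s=|z_2\setminus x_2|$ satisfies $e<s\le2e$, where the upper bound is from (13).

Let $\Gamma_s$ be the set of $w_2$-subsets of $\Omega_2$ at distance $s$ from $x_2$. A codeword in $\{z_1\}\times\Gamma_s$ covers some word in $\{z_1\}\times\Gamma_{s-e}$, so there are at most $|\Gamma_{s-e}|$ such codewords. Let $\pi$ be a uniformly random permutation of $\Omega_2$ which preserves $x_2$. Then $\pi z_2$ is uniform on $\Gamma_s$, and
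$$\Pr[\pi z\in C]\le\frac{|\Gamma_{s-e}|}{|\Gamma_s|}\le\Big(\frac{2e}{w_2-2e}\Big)^{2e}\le\Big(\frac{8e}W\Big)^{2e}.$$
The permutation $\pi$ preserves distances from $x$. So the expected number of codewords other than $x$ in $\pi R$ is at most
$$e^2\,16^e\,(4W)^{2e-1}\Big(\frac{8e}W\Big)^{2e}\le\frac{(256e)^{2e}}{4W}<1 .$$

Replace $y_2$ by $\pi y_2$ for a suitable $\pi$. By Lemma 11, the support of $Bg$ then contains no codeword other than $x$, and (14) holds. This can be done for both values of $\varepsilon$, which contradicts the first property in Lemma 11. Hence $\gamma_2=0$ in this case too.

It remains to deduce that $\Phi$ is even. Since $w_2\equiv b_2\pmod M$, the number $t_2$ is divisible by $M$, and $(0,0)$ is a profile of part 2. Let $d$ be the remainder of $t_1$ modulo $M$. Let $l$ be the sum of the digits of $b_1$ which are less than $M$ and are not digits of $w_1$. Then $(l,d)$ is a profile of part 1, of cost less than $M$.

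By Lemma 12, $(l,d)$ and $(0,0)$ do not form an odd pair. So the remainder of $W-1-t_1-t_2$ modulo $M$ is less than $S$. This number is at least $-1$, hence it is nonnegative, and $S$ is not one of its digits. But $S$ is a digit of $e$, so $\Phi$ is even by (12). $\square$

**Corollary 14.** There is no $1$-perfect code with the parameters (1), for any $k\ge1$.

*Proof.* Here $w_1\ge2=2e$ and $c_1=1$, contrary to Theorem 13. $\square$

# 4 Number-theoretic constraints on the size of a sphere

## 4.1 The prime divisors of $\Phi$

In this section we assume that $W\ge100e$. Put
$$V=\max\{v:(u,v)\in Z\},\qquad N=b_2+V+1 .$$
By Lemma 8, every $(u,v)\in Z$ satisfies
$$u,v<2\sqrt{eW}\le W/5 .\tag{15}$$
In particular, $V<w_2/2$. Every $(u,v)\in Z$ also satisfies
$$b_1+u+1<3w_2,\qquad b_2+v+1<3w_2 .\tag{16}$$
For $e\ge2$ this follows from Lemma 5 and (15). For $e=1$ we have $c_1+u+1<W$, by (7) if $u\ge1$ and by Lemma 5 if $u=0$. The same holds in the second part.

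For a prime $p$ dividing $\Phi$, let $\alpha_p$ be the least exponent with $p^{\alpha_p}>w_2$. The next lemma is the analogue of the localization results of [7, 8].

**Lemma 15.** For every prime $p$ dividing $\Phi$ there is $m_p\in\{1,2\}$ such that
$$b_2<m_p\,p^{\alpha_p}\le N .$$
Moreover, $p^2\nmid\Phi$ unless $p=m_p=2$, and $8\nmid\Phi$.

*Proof.* Let $V<j\le w_2$, and apply $D^{(j)}$ in the second part to (8). The right side vanishes, so $\Phi$ divides $\binom{b_2+j}j$. By Pascal's rule and induction on $k-j$, it divides $\binom{b_2+j}k$ for $V<j\le k\le w_2$. In particular,
$$\Phi\ \Big|\ \binom Nk\qquad\text{for }V<k\le w_2 .\tag{17}$$

Put $q=p^{\alpha_p}$, and write $N=m_pq+r$ with $0\le r<q$. Let $k_0$ be the largest multiple of $q/p$ which does not exceed $w_2$. Then $k_0>w_2/2>V$. By Lucas' theorem, $p\nmid\binom Nr$, and if $r>w_2$ then $p\nmid\binom N{k_0}$. So (17) forces $r\le V$. Hence $b_2<m_pq\le N$, and $m_p\le2$ by (16).

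By Kummer's theorem, the exponent of $p$ in $\binom N{k_0}$ is the number of powers $p^a$ for which $k_0\bmod p^a>N\bmod p^a$. Such a power is at least $q$, because $q/p$ divides $k_0$. It also divides $m_pq$, because otherwise $N\bmod p^a\ge q>k_0$. This proves the last statement. $\square$

**Lemma 16.** At most $e$ primes dividing $\Phi$ have $\alpha_p=1$.

*Proof.* Let $p>w_2$ be a prime dividing $\Phi$. We claim that some $(u,v)\in Z$ satisfies
$$\kappa_1(u)\equiv\kappa_1(w_1),\qquad\kappa_1'(v)\equiv\kappa_1'(w_2)\pmod p .$$
Otherwise, for each $(u,v)\in Z$, one of the matrices $K_1\otimes I-\kappa_1(u)I$ and $I\otimes K_1-\kappa'_1(v)I$ has an eigenvalue on $\mathbf 1$ which is prime to $p$. Let $T$ be the product of these matrices, one for each zero. By (8), the integer vector $T\chi$ equals $T\mathbf 1/\Phi$, which is impossible.

Fix such a zero for each $p$. We have $\kappa_1(w_1)-\kappa_1(u)=(w_1-u)(b_1+u+1)$, and similarly in the second part. Since $v<w_2<p$, it follows from (16) that
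$$b_2+v+1\in\{p,2p\},\qquad\text{and}\qquad u=w_1\ \text{ or }\ b_1+u+1\in\{p,2p\}.$$
So distinct primes give distinct zeros. By Lemma 9, it is enough to show that these zeros form a chain.

*Case 1: $n_1\le w_2$.* If $u<w_1$, then $b_1+u+1\le n_1<p$. So all our zeros have $u=w_1$, and they form a chain.

*Case 2: $n_1>w_2$.* We first show that no zero has $u=w_1$. For $e=1$, such a zero would give $n_1\le w_1b_1+1\le w_2$ by (7). For $e\ge2$, it would give $w_1<16e$ by Lemma 8, since $b_1\ge n_1/2>W/4$. Then Lemma 5 would give $n_1<2w_1+W/2\le W-w_1=w_2$.

Hence, for each of our zeros, the ratio $(b_1+u+1)/(b_2+v+1)$ is $\frac12$, $1$ or $2$. Its numerator and denominator both exceed $W/2$. By (15), the quotient of two such ratios is less than $(1+\frac25)^2<2$. So all the ratios are equal. The zeros lie on a line of positive slope, and they form a chain. $\square$

The parity theorem now allows us to bound the exponents, by the method of [7, 14].

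**Lemma 17.** If $W\ge(256e)^{2e}$, then the interval $(b_2,N]$ contains a power of two, and $\alpha_p<10^4$ for every odd prime $p$ dividing $\Phi$.

*Proof.* The first statement follows from Theorem 13 and Lemma 15. Let $p$ be an odd prime dividing $\Phi$, and put $\alpha=\alpha_p$. The number $m_pp^\alpha$ lies in the same interval, and $m_p\in\{1,2\}$. So for some positive integer $a$,
$$|\alpha\log p-a\log2|\le\frac V{b_2}\le4\sqrt{\frac eW}\le(3W)^{-1/3}\le p^{-\alpha/3}.$$
Here we used $W\ge36864\,e^3$. The same inequality gives $a/\log p\le1.5\,\alpha$. By Theorem 3,
$$\alpha\le75.6\,\max\{\log\alpha+1.3,\ 10\}^2,$$
which is false for $\alpha\ge10^4$. $\square$

We need two more estimates. First, by the Cauchy–Schwarz inequality and Vandermonde's identity, $\Phi\ge\binom We^2/(e+1)$. Since $e!\le\big(\frac{e+1}2\big)^e$, we get the lower bound in
$$\frac1{e+1}\Big(\frac{2(W-e)}{e+1}\Big)^{2e}\le\Phi\le(e+1)^2(4W)^{2e}.\tag{18}$$
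The upper bound follows from $n\le4W$.

Second, let $s_\alpha$ be the number of odd primes whose $\alpha$-th power lies in $(b_2,N]$. Two integers in this interval differ by at most $V$, and two odd primes differ by at least $2$. By the mean value theorem and (15),
$$s_2\le1+\frac V{4\sqrt{b_2}}\le1+\sqrt{\frac e2},\qquad\quad s_\alpha\le1+\frac V{\alpha\,b_2^{2/3}}\quad(\alpha\ge3).\tag{19}$$

## 4.2 Nonexistence for $e\ge300$

*Proof of the first part of Theorem 1.* Assume that $e\ge300$. By Lemma 6, $W>\frac34e^2\ge225e$. So Section 4.1 applies, and $V<2W/15$. With Lemma 5 this gives $N<1.14\,W$ and $N<2w_2$. Hence every $m_p$ equals $1$, $\Phi$ is squarefree, and
$$\Phi\le N^\Sigma,\qquad\text{where}\quad\Sigma=\sum_{p\mid\Phi}\frac1{\alpha_p}.$$

By (18), $\Phi^{1/e}>3.8\,W^2/e^2$. Therefore
$$\Sigma-e\ \ge\ e\,\frac{\log(3.3\,W/e^2)}{\log(1.14\,W)}\ >\ \frac{0.45\,e}{\log e}.\tag{20}$$
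For the last step, note that the fraction increases with $W$, and evaluate it at $W=\frac34e^2$.

On the other hand, $\alpha_p\le e^2$ for every odd prime $p$ dividing $\Phi$. If $W\ge(256e)^{2e}$, this follows from Lemma 17. Otherwise $\alpha_p\le\log N<1+2e\log(256e)<e^2$. The prime $2$ contributes at most $\frac12$ to $\Sigma$. By Lemma 16 and (19),
$$\Sigma-e\le\frac12+\sum_{\alpha=2}^{e^2}\frac1\alpha+\sqrt{\frac e8}+\frac V{b_2^{2/3}}\sum_{\alpha\ge3}\frac1{\alpha^2}.$$
Using $V<2\sqrt{eW}$, $b_2\ge W/2$ and $W>\frac34e^2$, we obtain
$$\Sigma-e\le\frac12+2\log e+\sqrt{\frac e8}+1.34\,e^{1/6}.\tag{21}$$

For $e=300$, the right side of (20) exceeds $23$ and the right side of (21) is less than $22$. After division by $e/\log e$, every term on the right side of (21) decreases for $e\ge300$. So (20) and (21) contradict each other for all $e\ge300$. $\square$

## 4.3 Nonexistence for large length

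*Proof of the second part of Theorem 1.* By the first part, $e<300$. Since $n\le4W$, it is enough to obtain a contradiction when $W$ is sufficiently large. All thresholds and implied constants below are absolute and effectively computable.

Let $\mathcal P$ be the set of odd primes dividing $\Phi$. By Lemmas 15 and 17, each $p\in\mathcal P$ has $\alpha_p<10^4$ and
$$\log p=\frac{\log W}{\alpha_p}+O(1).$$
By Lemma 15 and (18),
$$\sum_{p\in\mathcal P}\log p=\log\Phi+O(1)=2e\log W+O(1).$$
Hence $|\mathcal P|=O(1)$, and $\sum_{p\in\mathcal P}1/\alpha_p=2e+O(1/\log W)$. The denominator of this sum divides $(10^4)!$. So, for large $W$,
$$\sum_{p\in\mathcal P}\frac1{\alpha_p}=2e .\tag{22}$$

*Case 1: $m_p=2$ for some $p\in\mathcal P$.* Then $V+c_2+1=N-w_2>w_2\ge W/2$, so $V<8e$ by Lemma 8.

By (22) and Lemma 16, some $q\in\mathcal P$ has $\alpha=\alpha_q\ge2$. By Lemma 17, $m_qq^\alpha=2^a+k$ for integers $a\ge0$ and $k$ with $0<|k|<8e$. Write $2^a=2^rY^3$ with $r\in\{0,1,2\}$, and put $X=m_qq$. Then
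$$X^\alpha=m_q^{\alpha-1}\,(2^rY^3+k).$$
The cubic on the right has three simple zeros, and $\alpha,m_q,r,k$ are bounded. By Theorem 4, $X$ is bounded. Since $W\le2w_2<2q^\alpha$, this is impossible for large $W$.

*Case 2: $m_p=1$ for all $p\in\mathcal P$.* For $k\ge3$, two distinct $k$-th powers greater than $b_2$ differ by more than $b_2^{2/3}$. This exceeds $V$ for large $W$, by (15). So no $k\ge3$ divides the exponents of two different primes of $\mathcal P$.

Suppose that some $\alpha_p$ is at least $3$. It has a divisor $k$ which is $4$ or an odd prime, and $k$ divides no other exponent. Then $k$ divides the reduced denominator of the sum in (22), a contradiction.

So all the exponents are $1$ or $2$. By (22), Lemma 16 and (19),
$$2e\le e+\frac12\Big(1+\sqrt{\frac e2}\Big),$$
which is false for every $e\ge1$. $\square$

Note that short lengths need further arguments. For example, let $e=1$ and $(w_1,n_1,w_2,n_2)=(1,6,6,12)$. Then $\Phi=42$, $Z=\{(0,2),(1,0)\}$ and $N=9$. These parameters satisfy the sphere packing condition, Lemmas 5 and 6, the conclusions of Theorem 13, and the divisibility conditions (17).

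# Appendix A. Proof of Proposition 7

We use the standard commutation relation for divided powers in $\mathfrak{sl}_2$. On the $t$-subsets of a set of size $w+b$ it reads
$$D^{(k)}U^{(d)}=\sum_{m=0}^{\min\{k,d\}}\binom{w+b-2t+k-d}m\,U^{(d-m)}D^{(k-m)} .\tag{23}$$
To check it, let $T$ be a $t$-set, let $R$ be a $(t+d-k)$-set, and put $r=|T\setminus R|$. The coefficient of $R$ in the image of $T$ under the left side counts the $(t+d)$-sets containing $T\cup R$. It equals
$$\binom{w+b-t-d+k-r}{k-r}.$$
On the right side, the coefficient of $R$ in $U^{(d-m)}D^{(k-m)}T$ counts the $(t-k+m)$-subsets of $T\cap R$. So the total coefficient is
$$\sum_m\binom{w+b-2t+k-d}m\binom{t-r}{k-r-m}.$$
The two expressions are equal by Vandermonde's identity.

If $d>w$, both sides of Proposition 7 vanish. Otherwise, apply (23) to $D^{(l)}y$, with $t=w-d$ and $m=k-j$. The binomial coefficient in (23) becomes $\binom{d+c+k}{k-j}$. Now multiply by $U^{(k)}$ on the left, and use
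$$U^{(k)}U^{(d-k+j)}=\binom{d+j}kU^{(d+j)},\qquad D^{(j)}D^{(l)}=\binom{l+j}jD^{(l+j)} .$$
The terms with $d-k+j<0$ are absent from (23), and for them $\binom{d+j}k=0$. This gives the formula. $\square$
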